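# A SQUARE-ROOT LAW FOR RANDOMIZED VARIABLE DISTRIBUTION WITH PIECEWISE LINEAR BLOCKS AND INSEPARABLE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ variables be distributed in equal blocks among $p$ processors. We consider minimizing a block-separable Lipschitz convex function over a known bounded convex set that couples the blocks. We count the rounds in which every processor evaluates its own term and one subgradient; work done at synchronization is not counted. When each term is the maximum of polynomially many affine functions, we give a randomized algorithm that reaches accuracy $\varepsilon$ in $n/\sqrt p$ rounds, up to a power of $\log(n/\varepsilon)$. For blocks of size at least $\log^2 n$ and normalized accuracy $\varepsilon\le 1/(100\sqrt n)$, every randomized algorithm needs $n^{1-o(1)}/\sqrt p$ rounds. On the same class and at the same accuracy, deterministic algorithms need order $n/\log^2 n$ rounds for every $p\le n^{1/3}$, so randomization gives a polynomial gain. The upper bound extends to maxima of nonlinear convex functions of few linear forms.

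**Key words.** parallel optimization, inseparable constraints, oracle complexity, randomized algorithms

**AMS subject classifications.** 90C25, 90C60, 49M27

## 1. Introduction.

We study the convex program

$$f^*:=\min_{x\in C} f(x),\qquad f(x):=\sum_{l=1}^p f_l(x_l), \tag{1.1}$$

where $x_l\in\Re^k$ and $n=pk$. Each $f_l:\Re^k\to\Re$ is convex and $1$-Lipschitz. The set $C$ is nonempty, closed, and convex, and $\|x_l\|\le 1$ for all $x\in C$ and all $l$. Processor $l$ is responsible for the block $x_l$.

Ferris and Mangasarian [7] introduced parallel variable distribution (PVD) and proved its convergence when $C$ is a Cartesian product. Their example of failure for inseparable constraints, the minimization of $x_1^2+x_2^2$ subject to $x_1+x_2\ge 2$, has a separable objective, so the difficulty comes from $C$ alone. Solodov [15] obtained convergence for smooth $f$ and every convex $C$ by projecting onto $C$ at each synchronization. His proof compares a parallel iteration with one serial projected gradient step. It therefore leaves open how much the processors can gain when the constraints are inseparable.

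We study this question for separable, possibly nonsmooth objectives. As in [15], the synchronization step has access to the whole set $C$. We allow it to use $C$ in any way, so that our lower bounds cover every method of the following form.

ALGORITHM 1.1 (general scheme). *Perform a prescribed number of rounds, and then output a point $\bar x\in C$. Each round has two parts.*

• **Synchronization:** *From $C$, all earlier answers, and possibly random numbers, choose a point $x_l\in\Re^k$ for each $l$.*

• **Parallelization:** *Each processor $l$ returns $f_l(x_l)$ and some subgradient of $f_l$ at $x_l$.*

We call $\bar x$ an *$\varepsilon$-solution* if $f(\bar x)\le f^*+\varepsilon$. The scheme includes the multicut method [2].

Ignore logarithmic factors for the moment. If $C$ is a Cartesian product, the center of gravity method [13] applied to each block takes $k=n/p$ rounds. For general $C$, the same method applied to the whole problem takes $n$ rounds. The closest earlier work is that of Dong, Jiang, Lee, Padmanabhan, and Ye [6]. For linear coupling they need only $n$ evaluations of single blocks, but these are made one after another. Interior point methods take $\sqrt n$ Newton steps, each requiring a barrier Hessian for every block [6, section 1.2]. Even at $k$ rounds per step, this amounts to $k^{3/2}\sqrt p$ rounds.

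We show that for piecewise linear terms with polynomially many pieces, the answer is

$$k\sqrt p=n/\sqrt p .$$

In section 2 we give a randomized algorithm that attains this bound up to logarithmic factors (Theorem 2.2). In section 3 we show that no randomized algorithm improves on it by more than a factor $n^{o(1)}$, provided $k\ge\log^2 n$ and $\varepsilon\le 1/(100\sqrt k)$ (Theorem 3.1). Thus inseparable constraints reduce the gain from $p$ to $\sqrt p$. We also show that the randomness cannot be removed (Theorem 3.2). For example, with $p=n^{1/3}$ and $\varepsilon=1/n$, deterministic algorithms need about $n$ rounds, while ours takes about $n^{5/6}$. Gaps of this kind are known for finite sums, where they come from sampling the terms [16]. Here every term is evaluated in every round. Section 4 states what remains open.

Our notation is as follows. The norm $\|\cdot\|$ is Euclidean, and $\|\theta\|_\Sigma:=\|\Sigma^{1/2}\theta\|$. We assume $n\ge2$ and $0<\varepsilon\le 1/2$, and we put $L:=\log(n/\varepsilon)$. Constants hidden in $O(\cdot)$ are absolute. A function is *of type $(N,r)$* if it is the maximum of at most $N$ finite convex functions, each depending on its argument through at most $r$ linear forms. A maximum of $N$ affine functions is of type $(N,1)$, and every convex function on $\Re^k$ is of type $(1,k)$. An algorithm may know $N$ and $r$, but it does not know the linear forms.

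## 2. Convergence of a randomized algorithm.

We keep a strictly feasible point, the *anchor*, and move it toward an average of centers of outer approximations. The combination of an inner point with outer centers comes from [6]. Our centers may violate some blocks, provided the slack of the anchor absorbs the violations. A reweighting in the manner of Clarkson [5] makes violations rare in every block at once. A second potential limits the number of violations that are too deep to be absorbed. Random test directions guarantee that the anchor has enough slack.

We first collect some tools. Let $\pi$ be a nonzero measure on $\Re^q$ with a log-concave density, total mass at most one, and an everywhere finite Laplace transform. Define

$$\Phi_\pi(z):=\sup_\theta\Big\{\langle\theta,z\rangle-\log\int e^{\langle\theta,u\rangle}\,d\pi(u)\Big\}\ \ge 0 .$$

For uniform measures this is the entropic barrier [3], up to a constant. By the theory of exponential families [1], $\Phi_\pi$ is closed and convex, is finite exactly on the interior of the support, and is differentiable there. At such a point $z$ the supremum is attained at $\theta=\nabla\Phi_\pi(z)$. The probability measure $\mu$ proportional to $e^{\langle\theta,\cdot\rangle}\pi$ is then log-concave with mean $z$. We call it the *tilt of $\pi$ at $z$*. The definition gives

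$$\Phi_\pi(u)-\Phi_\pi(z)-\langle\nabla\Phi_\pi(z),u-z\rangle=\Phi_\mu(u). \tag{2.1}$$

By Jensen's inequality,

$$\pi\ge e^{-A}\pi_0,\ \ \pi_0\text{ a probability measure with mean }u\quad\Longrightarrow\quad\Phi_\pi(u)\le A. \tag{2.2}$$

Let $\Sigma$ be the covariance of $\mu$, and let $g$ be a nonconstant affine function with $g(z)\le\|\nabla g\|_\Sigma/6$. Grünbaum's inequality, in the form of [6, Theorem 2.14], gives $\mu\{g<0\}\ge 1/e-1/6>1/5$. Let $\pi'$ be the restriction of $\pi$ to $\{g\ge0\}$. Taking $\theta=\nabla\Phi_\pi(z)$ in the definition of $\Phi_{\pi'}$, we obtain

$$\Phi_{\pi'}(u)\ge\Phi_\pi(z)+\langle\nabla\Phi_\pi(z),u-z\rangle+1/5\qquad\text{for all }u. \tag{2.3}$$

The measure in the next lemma is the normalized maximum likelihood distribution of coding theory; see [10].

LEMMA 2.1. *Let $\mu$ be a compactly supported log-concave probability measure on $\Re^q$ with nonsingular covariance $\Sigma$. Let $B\ge q$ and $\sigma>0$. There is a log-concave probability measure $\pi$ with an everywhere finite Laplace transform such that*

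$$\pi\ge\exp\big(-c_1B\log^2(q+1)/\sigma\big)\,\mathcal N(u,\sigma^2\Sigma)\qquad\text{whenever }\Phi_\mu(u)\le B,$$

*where $c_1$ is an absolute constant.*

*Proof.* By an affine change of variables, assume that $\mu$ has mean zero and $\Sigma=I$. Let $X$ have law $\mu$, let $G$ be a standard Gaussian vector, and put $m_j(\theta):=(\mathbb E|\langle\theta,X\rangle|^j)^{1/j}$. We use three known facts, in which $c_0\ge1$ is absolute.

- For $j\ge q$ we have $m_j(\theta)\le c_0(j/q)\,m_q(\theta)$ [9, (1.1)].
- E. Milman's mean width bound [9, Theorem 1.2 and (1.3)] gives $\mathbb E\,m_q(G)=O(q\log^2(q+1))$.
- For a nonempty compact convex set $U$, McMullen's inequality [8] (see also [10]) gives

$$W:=\int(2\pi\sigma^2)^{-q/2}e^{-\operatorname{dist}(v,U)^2/(2\sigma^2)}\,dv\le\exp\Big(\sigma^{-1}\,\mathbb E\max_{u\in U}\langle G,u\rangle\Big).$$

If $m_q(\theta)=q/(2ec_0)$, the first fact yields

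$$\mathbb E\,e^{\langle\theta,X\rangle}\le\sum_{j\le q}\frac{(q/2e)^j}{j!}+\sum_{j>q}\frac{(j/2e)^j}{j!}\le e^{q/(2e)}+1\le e^q .$$

Hence $\langle\theta,u\rangle\le B+q\le2B$ for all $u\in U:=\{\Phi_\mu\le B\}$. By homogeneity, $\max_{u\in U}\langle\theta,u\rangle\le(4ec_0B/q)\,m_q(\theta)$ for every $\theta$. The other two facts now give $\log W\le c_1B\log^2(q+1)/\sigma$.

Let the density of $\pi$ be the integrand above divided by $W$. It is log-concave and has Gaussian tails. The integrand dominates the density of $\mathcal N(u,\sigma^2I)$ for every $u\in U$, which proves the lemma. □

After one round we may assume $f_l(0)=0$, so that $|f_l|\le1$ on the unit ball. Put $\nu:=k+1$, write $z_l=(x_l,t_l)\in\Re^\nu$, and let $K_l$ be the epigraph of $f_l$. A *cut* of block $l$ is a function

$$g(x_l,t_l)=t_l-f_l(x')-\langle\xi,x_l-x'\rangle,\qquad x'\in\Re^k,\quad\xi\in\partial f_l(x').$$

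Every cut is nonnegative on $K_l$, and the minimum of all cuts is $t_l-f_l(x_l)$. One evaluation tests whether a point lies in $K_l$. If it does not, the evaluation gives a cut that is negative at that point.

Suppose that all $f_l$ are of type $(N,r)$. We may assume $r+\log N\le k$, since otherwise we can use the type $(1,k)$. With $c$ a sufficiently large absolute constant, set

$$\begin{gathered}
D:=\sqrt{r+1}+c\sqrt{L+\log N},\qquad H:=4\nu L,\qquad B:=4pH,\qquad\sigma:=\sqrt{p/D},\\
\Gamma:=1+c_1B\log^2(p\nu+1)/\sigma,\qquad\rho:=\sigma\sqrt{2\log(80\Gamma+4)},\qquad a:=(1+1000D\rho)^{-1},\\
M:=11H\log(3p),\qquad T:=\lceil cM/a\rceil,\qquad P:=\lceil\log_2(20p/\varepsilon)\rceil .
\end{gathered}$$

The following procedure tests a guess $\lambda\in[-p,p]$ of the optimal value. It works on the set

$$Z:=\Big\{z\ \Big|\ x\in C,\ \ |t_l|\le2\text{ for all }l,\ \ \sum_l t_l\le\lambda\Big\}.$$

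ALGORITHM 2.1 (trial at level $\lambda$). *Take any $x^0\in C$ and define the anchor $y$ by $y_l:=(x_l^0,4)$. Perform $P$ phases, and then return the $x$-part of $y$.*

*At the start of a phase, set $w_l:=1$ and let $\pi_l$ be the uniform probability measure on $\{z_l\mid\|z_l\|\le3\}$. Except in the first phase, let $\bar\mu^\tau$ and $\bar\Sigma_l^\tau$, $\tau=1,\dots,T$, be the measures and covariances saved in the preceding phase. Let $\bar\pi^\tau$ be the measure that Lemma 2.1 assigns to $\bar\mu^\tau$. Repeat the following until $T$ iterations have been accepted.*

• **Synchronization:** *Find $z\in Z$ minimizing*

$$F(z):=\sum_{l=1}^p w_l\Phi_{\pi_l}(z_l)+\frac{pH}{\Gamma T}\sum_{\tau=1}^T\Phi_{\bar\pi^\tau}(z),$$

*where the second sum is omitted in the first phase. Let $\mu_l$ be the tilt of $\pi_l$ at $z_l$, and let $\Sigma_l$ be its covariance.*

• **Parallelization (one round):** *Each processor tests whether $(1-a)y_l+az_l\in K_l$. If some test fails, the iteration is* rejected. *In that case take one failing block $l$ and its cut $g$, and restrict every $\bar\pi^\tau$ to*

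$$\big\{u\ \big|\ g(u_l)\ge-\rho\|\nabla g\|_{\bar\Sigma_l^\tau}\big\}. \tag{2.4}$$

• **Parallelization (two rounds):** *If no test failed, the iteration is* accepted. *Each processor draws a fresh standard Gaussian vector $\omega_l$, sets $b_l:=\Sigma_l^{1/2}\omega_l/(6D)$, and tests whether both points $z_l\pm b_l$ lie in $K_l$. If not, it has a* miss. *It then restricts $\pi_l$ to $\{g\ge0\}$, where $g$ is the cut from one failed test, and multiplies $w_l$ by $1+1/(10H)$. At the $\tau$th accepted iteration, save $z$, $b_l$, $\Sigma_l$, and $\mu_1\otimes\dots\otimes\mu_p$ as $z^\tau$, $b_l^\tau$, $\Sigma_l^\tau$, and $\mu^\tau$.*

*At the end of the phase, replace $y$ by*

$$y^+:=\frac12\,y+\frac1{2T}\sum_{\tau=1}^Tz^\tau .$$

*Abort the trial if at any time $F\equiv+\infty$ on $Z$, or $\sum_l w_l>3p$, or the current phase has more than $20\Gamma$ rejections.*

THEOREM 2.2. *Let every $f_l$ in* (1.1) *be of type $(N,r)$. With probability at least $1-\varepsilon$, bisection on $\lambda$ using Algorithm* 2.1 *finds an $\varepsilon$-solution in*

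$$O\Big(\frac n{\sqrt p}\,(r+\log N+L)^{1/4}L^5\Big)$$

*rounds.*

*Proof.* The bisection, described in Step 4, makes $O(L)$ trials.

*Step 1. The random directions.* By the definition of the type, the gradients of $f_l$ at its points of differentiability lie in $N$ fixed subspaces of dimension at most $r$. The gradients of the corresponding cuts lie in $N$ fixed subspaces $E$ of dimension at most $r+1$. Almost surely, $f_l$ is differentiable at the $x$-parts of $z_l\pm b_l$.

The projection of $\omega_l$ onto a given $j$-dimensional subspace has norm greater than $\sqrt j+s$ with probability at most $e^{-s^2/2}$. We apply this, conditionally on the past, to the subspaces $\Sigma_l^{1/2}E$ and to $\Re^\nu$. There are at most $c^{O(1)}(n/\varepsilon)^{O(1)}$ draws in all. For large $c$, with probability at least $1-\varepsilon/2$, every draw satisfies

$$\|\omega_l\|\le\sqrt\nu+D,\qquad|\langle\nabla g,b_l\rangle|\le\|\nabla g\|_{\Sigma_l}/6\ \text{ for the cuts obtained at }z_l\pm b_l. \tag{2.5}$$

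Put $\delta:=4^{-P}/(30\sqrt\nu+30D+3)$. Fix a $\delta$-net $\Theta$ of the set $\{(-\xi,1)\mid\|\xi\|\le1\}$ with $|\Theta|\le(3/\delta)^k$. For $\theta\in\Theta$, call an index $\tau$ *poor* for $(l,\theta)$ if

$$|\langle\theta,b_l^\tau\rangle|<\|\theta\|_{\Sigma_l^\tau}/(60D).$$

Given the past, this has probability at most $0.08$. By Azuma's inequality, a phase has more than $T/4$ poor indices with probability at most $e^{-T/20}$. We have $\log|\Theta|=O(k(L+\log c))$ and $T\ge c\nu L$. Hence, for large $c$ and with probability at least $1-\varepsilon/2$, every pair $(l,\theta)$ has at most $T/4$ poor indices in every phase. We assume from now on that this event and (2.5) both hold.

*Step 2. The slack of the anchor.* Consider a phase completed without aborting. Since $w_l\le3p$, each processor has at most $M$ misses. Let $g$ be any cut of block $l$, and suppose $g(y_l)\ge0$.

Acceptance implies $g(z_l^\tau)\ge-g(y_l)/a$. If processor $l$ has no miss at $\tau$, then $g(z_l^\tau\pm b_l^\tau)\ge0$, so $g(z_l^\tau)\ge|\langle\nabla g,b_l^\tau\rangle|$. As $T\ge2M/a$, it follows that

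$$g(y_l^+)\ge\frac14\,g(y_l)+\frac1{2T}\sum_{\tau\text{ without a miss}}|\langle\nabla g,b_l^\tau\rangle| . \tag{2.6}$$

Initially $g(y_l)\ge3$. By induction, every anchor satisfies $g(y_l)\ge4^{-P}$ for all cuts, and in particular $y_l\in K_l$.

Choose $\theta\in\Theta$ within distance $\delta$ of $\nabla g$. We discard three sets of indices:

- the at most $T/4$ indices that are poor for $(l,\theta)$;
- the at most $M\le T/8$ misses of processor $l$;
- the remaining indices with $|\langle\nabla g,b_l^\tau\rangle|>16\,g(y_l^+)$, of which there are at most $T/8$ by (2.6).

Since $\mu_l$ is supported in a ball of radius $3$, we have $\|(\Sigma_l^\tau)^{1/2}\|\le3$. For every index that is left,

$$\|\nabla g\|_{\Sigma_l^\tau}\le60D\big(16\,g(y_l^+)+\delta\|b_l^\tau\|\big)+3\delta\le960D\,g(y_l^+)+4^{-P},$$

where the last inequality follows from (2.5) and the choice of $\delta$. Therefore every cut $g$ of every block $l$ satisfies

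$$\|\nabla g\|_{\Sigma_l^\tau}\le1000D\,g(y_l^+)\qquad\text{for at least }T/2\text{ indices }\tau. \tag{2.7}$$

*Step 3. A trial with $\lambda\ge f^*+\varepsilon/4$ does not abort.* Let $x^*$ solve (1.1), and put $z_l^*:=(x_l^*,f_l(x_l^*)+\varepsilon/(4p))$. Then $z^*\in Z$. We prove by induction that each phase is completed and that

$$\Phi_{\mu^\tau}(z^*)\le B,\qquad\tau=1,\dots,T. \tag{2.8}$$

We first bound $F(z^*)$ from above. The ball of radius $\varepsilon/(8p)$ about $z_l^*$ lies in $K_l$ and in the initial support of $\pi_l$. No cut removes any part of it. By (2.2), at all times,

$$\Phi_{\pi_l}(z_l^*)\le\nu\log(24p/\varepsilon)\le H.$$

Let $R\le20\Gamma+1$ be the number of rejections so far in the phase. In the first phase $R=0$, because $4(1-a)-2a\ge1$. In a later phase, fix $\tau$ and consider the set of points $u$ such that

$$|g(u_l)-g(z_l^*)|\le\rho\|\nabla g\|_{\bar\Sigma_l^\tau}$$

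for all $R$ rejecting pairs $(l,g)$. This set is symmetric about $z^*$. It lies in all the half-spaces (2.4), since $g(z_l^*)\ge0$. Its measure under $\mathcal N(z^*,\sigma^2\operatorname{Cov}\bar\mu^\tau)$ is at least $1-2Re^{-\rho^2/(2\sigma^2)}\ge1/2$. Now (2.8) for the preceding phase, Lemma 2.1, and (2.2) give $\Phi_{\bar\pi^\tau}(z^*)\le\Gamma$. Hence

$$V:=\min_ZF\le F(z^*)\le H\sum_l w_l+pH. \tag{2.9}$$

We next bound $V$ from below. The minimizer $z$ satisfies $\langle\nabla F(z),u-z\rangle\ge0$ for all $u\in Z$. Restricting a measure or raising a weight never decreases $F$. So if an iteration restricts some measures in a way that satisfies (2.3), then $V$ increases by at least one fifth of the sum of their coefficients in $F$.

At a miss, $g$ is negative at one of the points $z_l\pm b_l$. By (2.5) we have $g(z_l)\le\|\nabla g\|_{\Sigma_l}/6$, so (2.3) applies. The gain $w_l/5$ equals $2H$ times the increase of $w_l$.

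At a rejection,

$$g(z_l)<-\frac{1-a}a\,g(y_l)=-1000D\rho\,g(y_l).$$

By (2.7) for the preceding phase, $z$ violates (2.4) for at least $T/2$ indices $\tau$. For these indices (2.3) applies, and the gain is at least $pH/(10\Gamma)$.

Since $V\ge0$ at the start of the phase, we obtain

$$V\ge2H\Big(\sum_l w_l-p\Big)+\frac{pHR}{10\Gamma}.$$

Together with (2.9), this gives $\sum_l w_l+pR/(10\Gamma)\le3p$. As $w_l\ge1$, we conclude that $\sum_l w_l\le3p$, $R\le20\Gamma$, and $F(z^*)\le B$. Thus the phase does not abort. Finally, at every accepted iteration,

$$\Phi_{\mu^\tau}(z^*)=\sum_l\Phi_{\mu_l}(z_l^*)\le F(z^*)-F(z)-\langle\nabla F(z),z^*-z\rangle\le B,$$

where the first inequality follows from (2.1) and $w_l\ge1$, and the second from the optimality of $z$. This proves (2.8).

*Step 4. Bisection.* The sum of the $t$-components of the anchor initially exceeds $\lambda$ by at most $5p$, and each phase halves this bound. Since $y_l\in K_l$, a completed trial returns $x\in C$ with $f(x)\le\lambda+\varepsilon/4$. By Step 3, an aborted trial shows that $\lambda<f^*+\varepsilon/4$.

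Start with the interval $[-p,p]$ and the point $x^0$, for which $f(x^0)\le p$. Run a trial at the midpoint. If it is completed, lower the upper end to the midpoint and keep the returned point. Otherwise raise the lower end to the midpoint. After $O(L)$ trials the interval has length at most $\varepsilon/2$, and the point last kept is an $\varepsilon$-solution.

Each trial has $O(L)$ phases, and each phase takes at most $3T+20\Gamma+1=O(k\sqrt{pD}\,L^3)$ rounds. This gives the stated bound. □

*Remark* 2.1. The gain from randomization occurs in (2.5). The vector $b_l$ is about $\sqrt k/D$ times longer than a step to the boundary of the covariance ellipsoid, yet the cuts it produces still pass close to the center. This works because the pieces of $f_l$ are fixed before $b_l$ is drawn. The same effect underlies randomized rounding in [12].

## 3. Lower bounds on the number of rounds.

Both constructions below hide a chain of affine pieces, each of which can be found only after the preceding one. Such chains go back to [11], and hiding them behind a "wall" is an idea from [4]. To make each link cost about $k$ rounds we use the unknown sign vectors of [13].

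For randomized algorithms the main difficulty is that convexity allows mixing of wrong guesses, and a mixture creates slack in every block that it visits. We design $C$ so that wrong guesses rarely visit the blocks that matter. The design is in the spirit of tree codes [14]. Symbols other than $n,p,k,\varepsilon$ are defined anew in this section.

THEOREM 3.1. *There is an absolute constant $c$ with the following property. Let $h\ge1$ be an integer, let $k\ge ch\log n$, and let $\varepsilon\le1/(100\sqrt k)$. Suppose that a randomized method of the form of Algorithm* 1.1 *finds an $\varepsilon$-solution with probability at least $1/2$ whenever $C$ is a polytope and each $f_l$ is the maximum of at most $3k$ affine functions. Then its number of rounds is at least*

$$\frac{k\,p^{h/(2h+1)}}{(ch\log n)^{h+1}} .$$

*In particular, for $k\ge\log^2n$ the choice $h=\lceil\sqrt{\log n}\,\rceil$ gives $n^{1-o(1)}/\sqrt p$ as $n\to\infty$.*

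*Proof.* Put $d:=\lfloor(k-1)/3\rfloor$, $Q:=n^4$, and $\Delta:=\lceil8h\log_2n\rceil$. Let

$$b:=\Big\lfloor\big(p/(24h\Delta^h)^2\big)^{1/(2h+1)}\Big\rfloor,\qquad R:=24hb\Delta^h .$$

If $b\le1$, set $b=R=1$ instead. Put

$$J:=b^h,\qquad m:=\lfloor d/(2\log_2(8d+1))\rfloor .$$

In both cases $JR^2b^{h-1}\le p$ and $J\ge p^{h/(2h+1)}/(24h(2\Delta)^h)$. It therefore suffices to show that $Jm$ rounds are not enough. Unused blocks and coordinates are fixed at zero in $C$ and do not enter $f$.

*Step 1. Codes.* A *state* is an element $S$ of $\{1,\dots,Q\}^h$. To each state we assign a vector $e(S)\in\{\pm1\}^d$, a word $\gamma(S)$ of length $b$ over $b$ letters, and a word $\gamma'(S)$ of length $R$ over $R$ letters. For distinct states $S,S'$ we require that

- $|\langle e(S),e(S')\rangle|\le d/32$;
- $\gamma(S)$ and $\gamma(S')$ agree in at most $\Delta$ positions, and the same holds for $\gamma'$.

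Under uniform random choices, a given pair violates the first condition with probability at most $2e^{-d/2048}$. Two random words agree in more than $\Delta$ positions with probability at most $1/(\Delta+1)!\le2^{-\Delta}$. There are fewer than $n^{8h}/2$ pairs, so each of the three assignments exists when $c$ is large.

*Step 2. The feasible set.* A *history* is a sequence $q_0=1,q_1,\dots,q_J$ in $\{1,\dots,Q\}$. Write $[t]_i:=b^i\lfloor t/b^i\rfloor$, and let $t_i:=\lfloor t/b^i\rfloor\bmod b$. The state of the history at time $t$ is

$$S_t:=(q_{[t]_0},q_{[t]_1},\dots,q_{[t]_{h-1}}).$$

For $t<J$, the state $S_t$ determines $S_{[t]_i}$ for every $i\le h$, and $[t]_h=0$.

Blocks are indexed by a step $t\in\{0,\dots,J-1\}$, a row $j\in\{1,\dots,R\}$, and one of $Rb^{h-1}$ columns. At step $t$, in row $j$, a history *visits* the block in column

$$\big(\gamma'_j(S_t),\ \gamma_{t_0}(S_{[t]_1}),\ \dots,\ \gamma_{t_{h-2}}(S_{[t]_{h-1}})\big),$$

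where the positions of $\gamma$ are numbered from zero. This column is determined by $t$, $j$, and $S_t$. We need the following property.

(3.1) *Let $0\le i<h$, and let $\tau<J$ be a multiple of $b^i$. Two histories with different states at time $\tau$ visit at most $\Delta^{i+1}$ common blocks during the steps $\tau,\dots,\tau+b^i-1$.*

For $i=0$ this is the condition on $\gamma'$. For $i\ge1$, split the steps into $b$ intervals of length $b^{i-1}$. By the condition on $\gamma$, common blocks occur in at most $\Delta$ of these intervals. The states differ at the start of each interval, because they determine the states at time $\tau$. Induction on $i$ proves (3.1).

Each block has variables $(s,u,v,w)\in\Re\times\Re^d\times\Re^d\times\Re^d$. A history assigns $(s,u,w)=(1,e(S_t),e(S_{t+1}))$ to the blocks it visits at step $t$, and zero to the blocks it does not visit. Let $C$ be the polytope in which the $(s,u,w)$-variables form a convex combination of these assignments and $\|v\|_\infty\le1$ in every block.

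*Step 3. The objective.* Draw a uniformly random history, with entries $q_t^*$ and states $S_t^*$. The blocks it visits are called *true*. For each true block, draw an independent uniform vector $\sigma\in\{\pm1\}^d$. In every block, put

$$W:=3\big(\|(u,v,w)\|_\infty-s\big).$$

In a block that is not true, let $f_l:=\max\{0,W\}$. In a true block of step $t$, put

$$\begin{gathered}
\alpha:=\langle e(S_t^*),u\rangle/d,\qquad\alpha':=\langle e(S_{t+1}^*),w\rangle/d,\\
P_i:=4\alpha-3s-\sigma_iv_i,\qquad\Lambda:=\tfrac37(8\alpha-\alpha'-7s),
\end{gathered}$$

and let $f_l:=\max\{0,W,P_1,\dots,P_d,\Lambda\}$. There are at most $7d+2\le3k$ pieces. The processor returns the gradient of the first maximal piece in the order listed.

The assignment of the drawn history, with $v=\sigma$ in true blocks and $v=0$ elsewhere, has value zero. Thus $f^*=0$. The functions are $6$-Lipschitz, and $\|x_l\|\le\sqrt k$ on $C$. Rescaling to the normalization of (1.1) divides all values by $6\sqrt k$. It is therefore enough to show that $f(\bar x)\ge1/16$ with probability greater than $1/2$.

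*Step 4. A good point identifies the last state.* Represent $\bar x\in C$ by a probability distribution on histories, chosen as a function of $\bar x$ alone. Within this step, probabilities refer to that distribution. Let $E_t$ be the event $S_t\ne S_t^*$, and let $\theta_t$ be its probability. Then $\theta_0=0$. For a true block $l$ of step $t$, let $\omega_l$ be the probability that $E_t$ occurs and the history visits $l$.

Fix such a block. For a single history, let $I$ and $I'$ be the indicators of $S_t=S_t^*$ and $S_{t+1}=S_{t+1}^*$. We evaluate $8\alpha-\alpha'-7s$ at its assignment in three cases.

- If $I=1$, the history visits $l$, and the value is $1-\alpha'\ge\frac34(1-I')$.
- If $I=0$ and the history visits $l$, the value is at least $-9$.
- If the history does not visit $l$, then $I=0$ and the value is zero.

Taking expectations gives $\frac73f_l(\bar x_l)\ge\frac34(\theta_{t+1}-\theta_t)-9\omega_l$. Averaging over the $R$ true blocks of step $t$, we obtain

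$$\theta_{t+1}-\theta_t\le g_t:=\frac1R\sum_{l\text{ true at step }t}\big(4f_l(\bar x_l)+12\,\omega_l\big).$$

Put $G:=\sum_t g_t$. For $t<J$ the events $E_{[t]_i}$ decrease with $i$, and $E_{[t]_h}$ is empty. Hence $E_t$ is the disjoint union of the events $E_{[t]_i}\setminus E_{[t]_{i+1}}$, $0\le i<h$. It follows that

$$\sum_{l\text{ true}}\omega_l\le\sum_{i=0}^{h-1}\Delta^{i+1}\sum_{\tau<J,\ b^i\mid\tau}\big(\theta_\tau-\theta_{[\tau]_{i+1}}\big)\le hb\Delta^hG .$$

The first inequality is (3.1). For the second, each difference is at most the sum of $g_t$ over the interval of length $b^{i+1}$ starting at $[\tau]_{i+1}$, and each such interval contains $b$ values of $\tau$.

By the choice of $R$, we get $G\le4f(\bar x)/R+G/2$. The same holds when $b=R=1$, since then $J=1$ and $\omega_l=0$. Therefore

$$\theta_J\le G\le8f(\bar x). \tag{3.2}$$

*Step 5. The last state is not found.* Observe that

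$$\Lambda=\tfrac67(4\alpha-3s)+\tfrac17(-3\alpha'-3s),\qquad-3\alpha'-3s\le W .$$

This has two consequences in a true block.

(a) If $\alpha\le\|u\|_\infty/4$, then $\Lambda$ and all $P_i$ are at most $W$.

(b) If $\sigma_iv_i\le0$ for some $i$, then $\Lambda\le\max\{P_i,W\}$.

Say that a query *exposes* the state $S$ if $\langle e(S),u\rangle/d>\|u\|_\infty/4$. If it exposes $K\ge1$ states, then summing over them and using the Cauchy–Schwarz inequality gives

$$K^2/16<\Big\|\sum e(S)\Big\|^2\Big/d\le K+K^2/32 .$$

So $K<32$.

Fix the random numbers of the algorithm, and divide its $Jm$ rounds into epochs $0,\dots,J-1$ of length $m$. Consider a simulated run. During epoch $t$, the true blocks of step $t$ answer as if $\Lambda$ were absent, and those of later steps answer as if they were not true. The simulated run before epoch $t$ is independent of $q_t^*$, and its output is independent of $q_J^*$. By (a) and (b), it coincides with the actual run unless one of two events occurs in it.

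The first event is that, for some $t$, a query made before epoch $t$ exposes $S_t^*$. Given the earlier entries of the history, $S_t^*$ is uniform over $Q$ states. This event thus has probability at most $32\,J\cdot pJm/Q\le32/n$.

The second event is that, during some epoch $t$, a query to a true block of step $t$ has $\sigma_iv_i>0$ for all $i$. Fix the block and condition on everything except its vector $\sigma$. The earlier epochs do not depend on $\sigma$. Each answer of this block during the epoch is determined by the query and by one of $8d+1$ possible pieces. So at most $(8d+1)^m\le2^{d/2}$ different queries can be made to it during the epoch, and each matches at most one $\sigma$. This event has probability at most $p\,2^{-d/2}$.

Finally, the simulated output is independent of $q_J^*$, so it has $\theta_J<1/2$ with probability at most $2/Q$. For large $c$ the three probabilities sum to less than $1/2$. Outside these events, (3.2) gives $f(\bar x)\ge1/16$. Averaging over the random numbers of the algorithm, we find a fixed instance on which it succeeds with probability less than $1/2$. □

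The next result shows that Theorem 2.2 has no deterministic counterpart. It needs only equality constraints between neighboring blocks.

THEOREM 3.2. *There is an absolute constant $c$ with the following property. Let $k\ge c\log^2n$ and $\varepsilon\le1/(100\sqrt k)$. Suppose that a deterministic method of the form of Algorithm* 1.1 *finds an $\varepsilon$-solution whenever each $f_l$ is the maximum of at most $2n$ affine functions. Then its number of rounds is at least*

$$\frac k{c\log n}\,\min\Big\{p,\ \frac{\sqrt k}{\log n}\Big\}.$$

*For $p\le n^{1/3}$ this is at least of order $n/\log^2n$.*

*Proof.* Put

$$\begin{gathered}
d:=\lfloor k/3\rfloor,\qquad\eta:=\sqrt{2\log(4n^2)/d},\qquad K:=1+\eta\sqrt d,\qquad\kappa:=K\eta,\\
J:=\min\{p,\lfloor1/(8\kappa)\rfloor\},\qquad m:=\lfloor(d-2)/\log_2(2d)\rfloor .
\end{gathered}$$

For large $c$ we have $J\ge1$ and $\eta\le\kappa\le1/8$. Since $\kappa=O(\log n/\sqrt k)$, it suffices to defeat an algorithm with $Jm\le n/3$ rounds.

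We use the following tail bound. If $\zeta$ is uniform on the unit sphere or on $\{\pm1/\sqrt d\}^d$, then for every fixed $g\in\Re^d$,

$$\Pr\{|\langle\zeta,g\rangle|>\eta\|g\|\}\le2e^{-d\eta^2/2}=1/(2n^2). \tag{3.3}$$

Block $l\le J$ has variables $u_l,v_l,w_l\in\Re^d$. Fix a unit vector $e_0$. The set $C$ requires that $u_1=e_0$, that $w_l=u_{l+1}$ for $l<J$, and that all these vectors have norm at most one.

We build each $f_l$ during the run, starting from the single piece $0$. Every answer is the maximum of the pieces then present, with the gradient of a maximal piece. The answers are valid for the final functions provided that no new piece exceeds an earlier answer at the earlier query point. We check this as the pieces are added. The rounds are divided into epochs $1,\dots,J$ of length $m$.

*Walls.* Suppose block $l$ is queried at $(\hat u,\hat v,\hat w)$ before epoch $l$. Before answering, add the piece $K\langle\hat u/\|\hat u\|,u\rangle-\kappa$ and the analogous pieces for $v$ and $w$, omitting zero components. During epoch $l$, add only the piece for $w$. Afterwards add no walls. The answer is at least $K\|\cdot\|-\kappa$ for each component so treated. Hence later walls do not exceed it.

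*Start of epoch $l$.* A unit vector $e_{l-1}$ has already been chosen. By (3.3), there is an orthogonal matrix $A$ with $\|A\hat v\|_\infty\le\eta\|\hat v\|$ for all earlier queries to block $l$. Again by (3.3), at least half of all $\sigma\in\{\pm1\}^d$ satisfy

$$|\langle A^\top\sigma/\sqrt d,\hat v\rangle|\le\eta\|\hat v\|$$

for these queries. We call them *candidates*. For a candidate $\sigma$ to be fixed later, add the pieces

$$P_i:=\langle e_{l-1},u\rangle-\sqrt d\,\sigma_i(Av)_i-\kappa,\qquad i=1,\dots,d.$$

At an earlier query they are at most $K\max\{\|\hat u\|,\|\hat v\|\}-\kappa$, so they do not exceed the answer given there.

*During epoch $l$.* At each query, classify the candidates by the first index $i$ maximizing $-\sigma_i(A\hat v)_i$ and by the sign $\sigma_i$. Keep a largest class; this determines the answer. After $m$ queries at least $2^{d-1}/(2d)^m\ge2$ candidates remain. At any query, at most one $\sigma$ makes the maximum negative. Hence every answer in this epoch is at least $\langle e_{l-1},\hat u\rangle-\kappa$.

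*End of epoch $l$.* Fix a remaining candidate $\sigma$. By (3.3), there is a unit vector $e_l$ such that $|\langle e_l,g\rangle|\le\eta\|g\|$ for every $w$-component $g$ queried so far in block $l$, and for every $u$-component $g$ queried so far in block $l+1$. For $l=J$, replace the latter vectors by the component $\bar w_J$ of the output. Add the piece

$$\Lambda_l:=\tfrac12\big(\langle e_{l-1},u\rangle-\kappa\big)+\tfrac12\big(-\langle e_l,w\rangle-\kappa\big).$$

At every earlier query to block $l$, each of the two brackets is at most the answer given. So this piece is also consistent with the run.

Each $f_l$ has at most $3Jm+d+2\le2n$ pieces. All pieces are nonpositive at the feasible point with blocks $(e_{l-1},A^\top\sigma/\sqrt d,e_l)$, where $A$ and $\sigma$ are those of block $l$. Hence $f^*=0$. At the output, the constraints $\bar w_l=\bar u_{l+1}$ make the sum of the $\Lambda_l$ telescope:

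$$f(\bar x)\ge\sum_{l=1}^J\Lambda_l(\bar x_l)=\tfrac12\big(1-\langle e_J,\bar w_J\rangle\big)-J\kappa\ge\tfrac7{16}-\tfrac18=\tfrac5{16}.$$

The functions are $2\sqrt d$-Lipschitz, and $\|x_l\|\le\sqrt3$ on $C$. After rescaling, the error is at least $5/(32\sqrt k)>\varepsilon$. □

## 4. Concluding remarks.

For piecewise linear blocks with polynomially many pieces, of size at least $\log^2n$, and for inverse polynomial accuracy $\varepsilon\le1/(100\sqrt k)$, the randomized round complexity of (1.1) is $n^{1+o(1)}/\sqrt p$. For $p\le n^{1/3}$, deterministic algorithms need nearly $n$ rounds on the same class.

Two limitations should be kept in mind. First, we count only rounds of evaluations. The synchronization step of Algorithm 2.1 is a convex program defined through integrals of log-concave functions, and we make no claim about its cost. Second, our bounds do not match for arbitrary convex blocks. In that case Theorem 2.2, with $(N,r)=(1,k)$, gives $k^{5/4}\sqrt p$ rounds up to logarithmic factors, while Theorem 3.1 gives $k\sqrt p$ up to a factor $n^{o(1)}$. Whether randomization removes the factor $k^{1/4}$ in general is open.
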